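\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\tp}{^{\top}}
\newcommand{\iv}{^{-1}}
\newcommand{\tfin}{t_{\mathrm f}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\bh}{\mathbf h}
\newcommand{\bk}{\mathbf k}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bo}{\mathbf 0}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bphi}{\boldsymbol\varphi}
\newcommand{\bGamma}{\boldsymbol\Gamma}
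\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\mA}{\mathbf A}
\newcommand{\mB}{\mathbf B}
\newcommand{\mH}{\mathbf H}
\newcommand{\mK}{\mathbf K}
\newcommand{\mL}{\mathbf L}
\newcommand{\mR}{\mathbf R}
\newcommand{\mS}{\mathbf S}
\newcommand{\mT}{\mathbf T}
\newcommand{\mW}{\mathbf W}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{A Short Proof of the Exact Finite-Dimensional Reduction of
Waypoint-Constrained Trajectory Optimization for Feedback-Linearizable
Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
Waypoint-constrained trajectory optimization (WCTO) asks for the cheapest
motion that satisfies state constraints at finitely many times. Suppose that
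the system is full-state feedback linearizable and that the cost is the
energy of the virtual input. Yang, Guillemet, El Rawas, Unser, and Jones
proved that the local minimizers are then precisely the kernel expansions
that stay in the open region where the linearization holds and whose
coefficients locally minimize a finite-dimensional program. Such an expansion
is globally optimal if its coefficients are. We give a simpler proof of this
theorem under the same hypotheses. One linear substitution turns the
objective into that of the finite-dimensional program plus the squared norm
of a second variable, and every part of the theorem is read off from this
identity. The reproducing kernel Hilbert space and the Gramian estimates of
the original argument are not needed. The identity also yields the existence
theorem of the same authors, under their energy-tube assumption, without weak
compactness.
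\end{abstract}

\section{Introduction}\label{sec:intro}

A motion planner is often given only a short list of requirements. An arm may
have to reach a certain speed when it releases an object, or a drone may have
to cross a window at a scheduled time. The rest of the motion is chosen to
save effort. This is waypoint-constrained trajectory optimization (WCTO). Its
unknown is a function of time, while a solver works with finitely many
numbers. One therefore wants a finite parametrization that neither loses
minimizers nor creates false ones.

Splines provide such a parametrization when the dynamics and the waypoint
conditions are linear \cite{zhang,sun,aubin}. Yang \emph{et al.} \cite{yang}
recently treated full-state feedback-linearizable systems, with a quadratic
cost on the virtual input and with waypoints on the physical state. Two
complications arise: 1) the waypoint sets are curved in the linearizing
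coordinates, so local minimizers matter; and 2) the trajectory must stay in
the open region where the linearization holds. Their main theorem
\cite[Thm.~3.3]{yang} matches the local minimizers of WCTO with those local
minimizers of a finite-dimensional program whose trajectories stay in this
region. Its proof builds a reproducing kernel Hilbert space of trajectories,
bounds the reachable states through the controllability Gramian, and then
treats three implications by three separate comparison arguments.

In this paper, we rewrite the problem before considering any minimizer. In
suitable variables $(\ba,\bk)$, the objective with its waypoint constraints
becomes
\begin{equation*}
  F(\ba)+\norm{\bk}_R^2,
\end{equation*}
where $F$ encodes the finite-dimensional program and $\bk$ ranges over a
vector space. The local minimizers of such a sum are evident. We use this
observation to obtain: 1) a self-contained proof of the whole of
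\cite[Thm.~3.3]{yang} from one lemma of linear algebra and one chain of
equivalences; and 2) a finite-dimensional proof of the existence result
\cite[Thm.~3.2]{yang}, under its energy-tube assumption. Both theorems belong
to \cite{yang}, and the individual tools are classical. Our contribution is
the shorter argument.

Section~\ref{sec:prelim} recalls the setting and the earlier work.
Section~\ref{sec:main} contains the proofs. Section~\ref{sec:example} solves
an example in closed form, and Section~\ref{sec:conclusion} sums up.

\emph{Notation.} Vectors are set in bold lowercase, matrices and linear
operators in bold uppercase, and sets in calligraphic type. As in
\cite{yang}, $\mT$ is the nonlinear change of state coordinates. We write
$\norm{\cdot}$ for the Euclidean norm and $\bGamma^\dagger$ for the
pseudo-inverse of a matrix $\bGamma$, so that $\bGamma\bGamma^\dagger\bd=\bd$
for every $\bd$ in the range of $\bGamma$. A map is \emph{open} if it sends
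each neighborhood of a point to a neighborhood of the image of that point. A
local or global minimizer of a function with values in $\R\cup\{+\infty\}$ is
required to have a finite value.

\section{Preliminaries and Related Works}\label{sec:prelim}

\subsection{Full-State Feedback Linearization}

Let $\dot\bx=\mathbf f(\bx)+\mathbf G(\bx)\bu$ be a smooth system on an open
set $\cD\subseteq\R^n$, with input $\bu\in\R^m$.

\begin{definition}[{\cite[Def.~13.1]{khalil}}]\label{def:fl}
The system is \emph{feedback linearizable} if a diffeomorphism $\bz=\mT(\bx)$
from $\cD$ onto an open set $\cD_z\ni\bo$ and a substitution
$\bv=\boldsymbol\gamma(\bx)[\bu-\boldsymbol\alpha(\bx)]$, with
$\boldsymbol\gamma(\bx)$ invertible on $\cD$, bring it to the form
\begin{equation}\label{eq:lin}
  \dot\bz=\mA\bz+\mB\bv
\end{equation}
with $(\mA,\mB)$ controllable. We call $\bv$ the \emph{virtual input}.
\end{definition}

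As in \cite{yang}, $\mB$ has full column rank. A trajectory of \eqref{eq:lin}
thus determines its input, and we use the word ``minimizer'' for either.

\subsection{Waypoint-Constrained Trajectory Optimization}

\subsubsection{Earlier Work}

De Boor and Lynch \cite{deboor} explained the minimum properties of splines
by orthogonal projection. The same orthogonality underlies the solution of
minimum-norm problems through an adjoint operator \cite{luenberger} and the
representer theorem \cite{scholkopf}. Unser \cite{unser} gives a recent
account for convex losses. In control, Martin and coauthors
\cite{zhang,sun,zhou} generated splines by linear systems, with optimal
inputs that are combinations of shifted impulse responses. We adopt this
description by inputs. Aubin-Frankowski \cite{aubin} worked instead with a
vector-valued reproducing kernel Hilbert space of state trajectories. Yang
\emph{et al.} \cite{yang} build on that space, and theirs is the only earlier
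proof of their theorem that we know.

Two ideas from optimization are also close to our argument. The first is that
continuous open parametrizations preserve local minimizers. Levin, Kileel,
and Boumal \cite[Thm.~2.3]{levin} study this principle and prove a converse.
We need only its elementary direction, which we justify where it is used. The
second is the elimination of variables that enter through a linear
least-squares problem, as in the variable projection of Golub and Pereyra
\cite{golub}.

\subsubsection{Inputs and Kernel Expansions}\label{sec:inputs}

Fix $\tfin>0$, $\mR\succ0$, $\bz_0\in\R^n$, and times
$t_1,\dots,t_N\in[0,\tfin]$, which need not be distinct. Let
$\cU\coloneqq\cL^2([0,\tfin];\R^m)$, with the inner product
$\langle\bv,\bv'\rangle_R\coloneqq\int_0^{\tfin}\bv\tp\mR\bv'\,\mathrm dt$
and the norm $\norm{\cdot}_R$. Let $\mH(s)\coloneqq e^{\mA s}\mB$ for $s\ge0$
and $\mH(s)\coloneqq\bo$ for $s<0$. The solution of \eqref{eq:lin} from
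$\bz_0$ is
\begin{equation}\label{eq:response}
  \bz_{\bv}(t)=e^{\mA t}\bz_0+\int_0^{\tfin}\mH(t-r)\bv(r)\,\mathrm dr.
\end{equation}
Since $\mH$ is bounded on $[-\tfin,\tfin]$, the Cauchy--Schwarz inequality
shows that $\bv\mapsto\bz_{\bv}$ is continuous from $\cU$ to the continuous
curves with the uniform norm.

Define the continuous linear maps $\mL:\cU\to\R^{nN}$ and
$\mL^*:\R^{nN}\to\cU$ by
\begin{align*}
  (\mL\bv)_i&\coloneqq\bz_{\bv}(t_i)-e^{\mA t_i}\bz_0,\\
  (\mL^*\ba)(r)&\coloneqq\textstyle\sum_j\mR\iv\mH(t_j-r)\tp\ba_j,
\end{align*}
where $\ba=(\ba_1,\dots,\ba_N)$ with $\ba_j\in\R^n$. The kernel used in
\cite{yang} is
\begin{equation*}
  \mK_1(t,s)\coloneqq\int_0^{\tfin}\mH(t-r)\mR\iv\mH(s-r)\tp\,\mathrm dr.
\end{equation*}
Let $\bphi(\ba)\coloneqq\sum_j\mK_1(\cdot,t_j)\ba_j$, and let $\bGamma$ be
the symmetric matrix with blocks $\mK_1(t_i,t_j)$. These definitions and
\eqref{eq:response} give, by direct substitution,
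\begin{gather}
  \bz_{\mL^*\ba}=e^{\mA\cdot}\bz_0+\bphi(\ba),\label{eq:expansion}\\
  \mL\mL^*=\bGamma,\qquad
  \langle\mL^*\ba,\bv\rangle_R=\ba\tp\mL\bv.\label{eq:adjoint}
\end{gather}

\section{Main Results}\label{sec:main}

Section~\ref{sec:formulation} states the two problems to be compared, and
Section~\ref{sec:loss} relates their objectives. We deduce the existence
theorem in Section~\ref{sec:existence} and the reduction theorem in
Section~\ref{sec:reduction}. The two deductions are independent, so a reader
interested in the reduction may skip Section~\ref{sec:existence}.

\subsection{Problem Formulation}\label{sec:formulation}

The system starts at $\bx_0\in\cD$, and $\bz_0\coloneqq\mT(\bx_0)$. The $i$th
waypoint requires $\bc_i\tp\bx(t_i)\diamond_iy_i$, where $\bc_i\in\R^n$,
$y_i\in\R$, and $\diamond_i$ stands for $=$ or $\le$. In the linearizing
coordinates, it confines $\bz(t_i)$ to
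\begin{equation*}
  \cC_i\coloneqq\{\boldsymbol\zeta\in\cD_z:\
  \bc_i\tp\mT\iv(\boldsymbol\zeta)\diamond_iy_i\}.
\end{equation*}
The WCTO problem of \cite{yang} is
\begin{equation}\label{eq:P}\tag{P}
\begin{aligned}
  \min_{\bv\in\cU}\ \ &\norm{\bv}_R^2\\
  \text{s.t.}\ \ &\bz_{\bv}(t_i)\in\cC_i,\quad i=1,\dots,N,\\
  &\bz_{\bv}(t)\in\cD_z,\quad t\in[0,\tfin].
\end{aligned}
\end{equation}
As in \cite{yang}, local minimality refers to the distance
$\norm{\bv-\bv'}_R$. The associated finite-dimensional program is
\begin{equation}\label{eq:F}\tag{F}
\begin{aligned}
  \min_{\ba\in\R^{nN}}\ \ &\ba\tp\bGamma\ba\\
  \text{s.t.}\ \ &e^{\mA t_i}\bz_0+(\bGamma\ba)_i\in\cC_i,\quad i=1,\dots,N.
\end{aligned}
\end{equation}

\subsection{Loss Formulation and a Separation Lemma}\label{sec:loss}

For $\bd\in\R^{nN}$, let $\ell(\bd)\coloneqq0$ if
$e^{\mA t_i}\bz_0+\bd_i\in\cC_i$ for all $i$, and $\ell(\bd)\coloneqq+\infty$
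otherwise. Set
\begin{equation*}
  J(\bv)\coloneqq\norm{\bv}_R^2+\ell(\mL\bv),\quad
  F(\ba)\coloneqq\ba\tp\bGamma\ba+\ell(\bGamma\ba).
\end{equation*}
Then \eqref{eq:F} minimizes $F$ over $\R^{nN}$, and \eqref{eq:P} minimizes
$J$ over
\begin{equation*}
  \cP\coloneqq\{\bv\in\cU:\ \bz_{\bv}([0,\tfin])\subset\cD_z\}.
\end{equation*}
The set $\cP$ is open, because $\bv\mapsto\bz_{\bv}$ is continuous and a
compact curve in the open set $\cD_z$ remains there under small uniform
perturbations.

\begin{lemma}[Separation]\label{lem:sep}
The continuous linear map
\begin{equation*}
  \bPsi:\R^{nN}\times\ker\mL\to\cU,\qquad
  \bPsi(\ba,\bk)\coloneqq\mL^*\ba+\bk,
\end{equation*}
is onto and open. For $\bv=\bPsi(\ba,\bk)$, we have
\begin{equation}\label{eq:parts}
  \mL\bv=\bGamma\ba,\qquad
  \norm{\bv}_R^2=\ba\tp\bGamma\ba+\norm{\bk}_R^2,
\end{equation}
and therefore
\begin{equation}\label{eq:sep}
  J\big(\bPsi(\ba,\bk)\big)=F(\ba)+\norm{\bk}_R^2.
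\end{equation}
\end{lemma}

\begin{proof}
Expanding with \eqref{eq:adjoint} and $\mL\bk=\bo$ gives \eqref{eq:parts}.

Let $\bh\in\cU$. If $\bGamma\bb=\bo$, then
$\norm{\mL^*\bb}_R^2=\bb\tp\bGamma\bb=0$, so $\bb\tp\mL\bh=0$. Thus $\mL\bh$
is orthogonal to the null space of the symmetric matrix $\bGamma$ and lies in
its range. Hence $\mL\mL^*\bGamma^\dagger\mL\bh=\mL\bh$, and
\begin{equation*}
  \mS\bh\coloneqq\big(\bGamma^\dagger\mL\bh,\
  \bh-\mL^*\bGamma^\dagger\mL\bh\big)\in\R^{nN}\times\ker\mL
\end{equation*}
defines a continuous linear right inverse of $\bPsi$. So $\bPsi$ is onto. It
is open because $\bPsi\big((\ba,\bk)+\mS\bh\big)=\bPsi(\ba,\bk)+\bh$ and
$\mS\bh\to\bo$ as $\bh\to\bo$.
\end{proof}

The lemma allows $\bGamma$ to be singular, which happens whenever two
waypoints share a time.

\subsection{Sufficient Condition for the Existence of a Minimizer}
\label{sec:existence}

Since $\cP$ is open, a feasible problem \eqref{eq:P} may have no minimizer.
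Yang \emph{et al.} exclude this with the following assumption, in which
$\mW(t)\coloneqq\mK_1(t,t)$.

\begin{assumption}[{Energy tube \cite{yang}}]\label{ass:tube}
Some feasible input $\bar\bv$ of \eqref{eq:P} is such that $\cD_z$ contains
the ellipsoid
\begin{equation*}
  \cE_t\coloneqq\{e^{\mA t}\bz_0+\mW(t)^{1/2}\bxi:\
  \norm{\bxi}\le\norm{\bar\bv}_R\}
\end{equation*}
for every $t\in[0,\tfin]$.
\end{assumption}

\begin{theorem}[{\cite[Thm.~3.2]{yang}}]\label{thm:existence}
If Assumption~\ref{ass:tube} holds, then the minimum in \eqref{eq:P} is
attained, and each globally optimal trajectory lies in $\cE_t$ at every time
$t$.
\end{theorem}

\begin{proof}
Only the ball $\cB\coloneqq\{\bv:\norm{\bv}_R\le\norm{\bar\bv}_R\}$ needs to
be searched. Let $\bv\in\cB$. Lemma~\ref{lem:sep}, applied with the single
time $t$, gives a vector $\bb$ with
$\bz_{\bv}(t)-e^{\mA t}\bz_0=\mW(t)\bb$ and
$\bb\tp\mW(t)\bb\le\norm{\bv}_R^2$. With $\bxi=\mW(t)^{1/2}\bb$, this is the
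classical bound $\bz_{\bv}(t)\in\cE_t$ \cite{kalman}. It proves the second
claim and shows that $\cB\subset\cP$.

The functions $\bv\mapsto\bc_i\tp\mT\iv(\bz_{\bv}(t_i))$ are thus defined and
continuous on all of $\cB$. Hence the feasible inputs in the
finite-dimensional closed ball $\cB\cap\mL^*(\R^{nN})$ form a compact set
$\cS$. By Lemma~\ref{lem:sep}, each feasible $\bv\in\cB$ equals some
$\bPsi(\ba,\bk)$, and then $\mL^*\ba\in\cS$ costs no more than $\bv$. So
$\cS$ is nonempty, and an element of least norm in $\cS$ solves \eqref{eq:P}.
\end{proof}

\subsection{Exact Finite-Dimensional Reduction}\label{sec:reduction}

We now prove the main theorem of \cite{yang}. Item 2) below combines its
second item with its local converse, and item 3) is its global converse.
Assumption~\ref{ass:tube} is not required.

\begin{theorem}[{\cite[Thm.~3.3]{yang}}]\label{thm:reduction}
Problems \eqref{eq:P} and \eqref{eq:F} are related as follows.
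\begin{enumerate}
\item Every local minimizer of \eqref{eq:P} has the form
$e^{\mA\cdot}\bz_0+\bphi(\ba)$ with $\ba\in\R^{nN}$.
\item For every $\ba\in\R^{nN}$, the trajectory
$e^{\mA\cdot}\bz_0+\bphi(\ba)$ is a local minimizer of \eqref{eq:P} if and
only if it stays in $\cD_z$ and $\ba$ is a local minimizer of \eqref{eq:F}.
\item If this trajectory stays in $\cD_z$ and $\ba$ is a global minimizer of
\eqref{eq:F}, then it is a global minimizer of \eqref{eq:P}.
\end{enumerate}
\end{theorem}

\begin{proof}
Whenever $\bv=\bPsi(\ba,\bk)$ lies in $\cP$,
\begin{align*}
  &\bv\text{ is a local minimizer of \eqref{eq:P}}\\
  \iff{}&\bv\text{ is a local minimizer of }J\text{ on }\cU\\
  \iff{}&(\ba,\bk)\text{ is a local minimizer of }J\circ\bPsi\\
  \iff{}&\ba\text{ is a local minimizer of }F\text{ and }\bk=\bo.
\end{align*}
The first equivalence holds because $\cP$ is open. The second holds because
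$\bPsi$ is open and continuous, so images and preimages of neighborhoods are
neighborhoods. The third follows from \eqref{eq:sep}: a sum of functions of
separate variables is locally minimal exactly when each term is, and scaling
shows that $\bo$ is the only local minimizer of $\norm{\cdot}_R^2$ on the
vector space $\ker\mL$.

By \eqref{eq:expansion}, $\bPsi(\ba,\bo)$ is the input of
$e^{\mA\cdot}\bz_0+\bphi(\ba)$. Item 1) follows since $\bPsi$ is onto, and
item 2) is the case $\bk=\bo$. For item 3), every input $\bPsi(\ba',\bk')$
satisfies $J(\bPsi(\ba',\bk'))\ge F(\ba')\ge F(\ba)=J(\bPsi(\ba,\bo))$.
\end{proof}

This proof shares three elementary facts with the one in \cite{yang}: the
path constraint is open, kernel expansions are orthogonal to motions that
vanish at the waypoint times, and a linear map onto a finite-dimensional
space has a bounded right inverse. It dispenses with: 1) the Hilbert space of
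trajectories and its reproducing property; 2) the ellipsoid bound
\cite[Lemma~3.1]{yang}, along with the invertibility, square root, and
monotonicity of $\mW(t)$; and 3) Steps 2--4 of the original proof, each of
which constructs a competitor and checks its feasibility, its distance, and
its cost. Those steps merge into one because \eqref{eq:sep} holds on the
whole space and each link in the chain can be read in both directions.

\begin{remark}[What the proof uses]
Lemma~\ref{lem:sep} and Theorem~\ref{thm:reduction} use neither
controllability nor any property of the sets $\cC_i$. They also do not need
neighborhoods to be measured in the norm of the cost. Both proofs apply
unchanged on any normed subspace of $\cU$ that contains the range of $\mL^*$
and whose norm, which may differ from $\norm{\cdot}_R$, makes
$\bv\mapsto\bz_{\bv}$ continuous into the uniform norm. Examples are the
bounded inputs with the $\cL^\infty$ norm, and $\cU$ with the norm
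$\max_t\norm{\bz_{\bv}(t)-e^{\mA t}\bz_0}$. These define the weak and strong
local minimizers of optimal control. The description in items 1) and 2) is
the same in each case, so the weak, strong, and $\cL^2$ local minimizers of
\eqref{eq:P} coincide.
\end{remark}

\section{Worked Example}\label{sec:example}

We apply both directions of Theorem~\ref{thm:reduction} to the single-link
arm of \cite{yang}, with a task that can be solved by hand.

\subsection{Task and Finite-Dimensional Program}

With unit mass and length, the arm obeys $\ddot\theta=\tau-g\sin\theta$. For
$|\theta|<\pi/2$, the coordinates $\bz=(\sin\theta,\dot\theta\cos\theta)$ and
the virtual input $v=\ddot z_1$ turn it into a double integrator on
$\cD_z=(-1,1)\times\R$. We take $R=1$, $\bz_0=\bo$, $\tfin\ge1$, and the
single waypoint $\dot\theta(1)=\sqrt3$. Then $\mH(s)=[s\ \ 1]\tp$ for
$s\ge0$, and
\begin{equation*}
  \bGamma=\begin{bmatrix}1/3&1/2\\1/2&1\end{bmatrix},\qquad
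  \bGamma\iv=\begin{bmatrix}12&-6\\-6&4\end{bmatrix}.
\end{equation*}
The feasible set of \eqref{eq:F} is the arc
$\bGamma\ba=(\sin\theta_1,\sqrt3\cos\theta_1)$, $|\theta_1|<\pi/2$, on which
\begin{equation*}
  \ba\tp\bGamma\ba=12-6\sqrt3\,\sin2\theta_1.
\end{equation*}
The only local minimizer is $\theta_1=\pi/4$, and it is global. The program
does not depend on $\tfin$.

\subsection{Checking the Region of Validity}

The corresponding kernel expansion satisfies
\begin{equation*}
  \sqrt2\,z_1(t)=
  \begin{cases}
    (3-\sqrt3)\,t^2-(2-\sqrt3)\,t^3,&t\le1,\\
    1+\sqrt3\,(t-1),&t\ge1.
  \end{cases}
\end{equation*}
Thus $z_1$ increases from $0$ and reaches $1$ at
$t_{\mathrm c}\coloneqq1+(\sqrt2-1)/\sqrt3\approx1.24$. If
$\tfin<t_{\mathrm c}$, Theorem~\ref{thm:reduction} shows that \eqref{eq:P}
has exactly one local minimizer, which is global and costs $12-6\sqrt3$. If
$\tfin\ge t_{\mathrm c}$, it shows that \eqref{eq:P} has no local minimizer.
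The problem is nevertheless feasible, since applying $v=-3$ from $t=1$ until
the arm stops, and $v=0$ afterwards, keeps $z_1\le1/\sqrt2+1/4<1$.

\section{Conclusion}\label{sec:conclusion}

We gave a short proof of the exact reduction of Yang \emph{et al.} for
feedback-linearizable systems with a quadratic cost on the virtual input.
Every input is the input of a kernel expansion plus a part that the waypoints
do not see. This parametrization is open and separates the objective, which
settles both directions of the theorem at once. Under the energy-tube
assumption, it also reduces the existence of a minimizer to compactness in
finite dimensions.

\end{document}
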